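\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Factorization of the Maximal Height \\ for Vicious Walkers with a Wall and Free Ends}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider $N$ Brownian particles which leave the origin, avoid each other and an absorbing wall for a unit time, and have free end points. For every $N$, their maximal height is shown to be distributed as twice the larger of two independent variables: the maximal heights of $\lfloor N/2\rfloor$ nonintersecting excursions and of $\lceil N/2\rceil$ nonintersecting reflected bridges. The case $N=1$ is Kennedy's identity for the Brownian meander. A similar product formula counts closely packed lattice walkers in a strip of even width. We also evaluate the joint density of the maximal height and the time at which it is reached. As $N\to\infty$, the rescaled pair converges in total variation to an explicit law, in which the distribution function of the height is the square of the GOE Tracy--Widom distribution function.
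\end{abstract}

\section{Introduction}

Fisher's vicious walkers \cite{Fisher} are random walkers which are forbidden to meet. With a wall and with free end points, they were enumerated by Krattenthaler, Guttmann and Viennot \cite{KGV2}. Nagao \cite{Nagao} evaluated the dynamical correlations in the diffusion scaling limit and identified them with those of a matrix model passing from the Bogoliubov--de Gennes class $C$ to the class $CI$; see also \cite{KTNK}. The present paper concerns the highest point which these walkers reach.

On the lattice, $N$ walkers start from $1,3,\dots,2N-1$. They make $K$ simultaneous steps $\pm1$, never share a site and never visit $0$. In the diffusion scaling limit we obtain Brownian particles conditioned on
\begin{equation}
0<X_1(t)<X_2(t)<\cdots<X_N(t),\qquad 0<t\le 1,
\end{equation}
with no condition on $X(1)$. The process with $X(0)=0$, also called the noncolliding Brownian meander, is the weak limit of the conditioned processes as their starting points tend to the origin. We write
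\begin{equation}
H_N=\max_{0\le t\le1}X_N(t)=X_N(t_N).
\end{equation}
On every interval $[\epsilon,1]$ the process is absolutely continuous with respect to a Brownian motion. Hence $t_N$ is almost surely unique and lies in $(0,1)$.

For one particle there is a classical coincidence, due to Kennedy \cite{Kennedy}: $H_1$ is distributed as twice the maximum of a reflected Brownian bridge. We ask whether anything is left of it for $N$ particles. At first sight nothing should be, since pinned ends lead to determinants while free ends lead to Pfaffians. Nevertheless, let $H^{\rm ref}_n$ and $H^{\rm exc}_n$ be the maximal heights of $n$ nonintersecting reflected bridges and of $n$ nonintersecting excursions of unit duration, with $H^{\rm exc}_0=0$. We shall prove that, for all $N\ge1$,
\begin{equation}\label{MAIN}
H_N\overset{d}{=}2\max\left(H^{\rm ref}_{\lceil N/2\rceil},\,H^{\rm exc}_{\lfloor N/2\rfloor}\right),
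\end{equation}
where the two variables on the right are independent. The same mechanism gives the joint density of $(H_N,t_N)$ and its limit as $N\to\infty$.

For pinned ends much is known. The height distributions were found in \cite{SMCR,KIK,FMS}, and Liechty \cite{Liechty} proved that they tend to the GOE Tracy--Widom distribution $F_1$. The time of the maximum was studied in \cite{RS,Schehr,NR}. Nguyen and Remenik \cite{NR} proved that height and time converge to the law found by Moreno Flores, Quastel and Remenik \cite{MQR} for the Airy process minus a parabola.

For free ends, the closest work is that of Izumi and Katori \cite{IK}. They expressed $\Prob(H_N<L)$ as a Pfaffian of double integrals of theta functions. Lattice walkers between two walls were counted asymptotically, at a fixed width, in \cite{KGV3}. The time of the maximum was found for one meander in \cite{MRKY}, and for two walkers without a wall in \cite{RS}. The function $F_1^2$, which we obtain for the height, appeared in symmetrized last passage percolation in the work of Baik and Rains \cite{BR}. To our knowledge the identity (\ref{MAIN}) for $N\ge2$, its lattice version and the limiting joint density are new.

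In \S2 we split the Pfaffian into two Hankel determinants, for Brownian particles and for lattice walkers. The joint density for finite $N$ is written in terms of discrete Gaussian polynomials in \S3. Its limit is derived in \S4.

\section{Factorization of the Height Distribution}

\subsection{A Pfaffian Identity}

For a real measure $\mu$ with finite moments, put
\[
D_k(\mu)=\det\left[\int z^{i+j}\dd\mu(z)\right]_{0\le i,j<k},\qquad D_0=1 .
\]
We write $\Delta(z_1,\dots,z_k)=\prod_{a<b}(z_b-z_a)$. The following lemma is a consequence of Cauchy's determinant. Related splittings of Pfaffians into two determinants can be found in \cite{IOTZ}.

\begin{lemma}\label{LPF}
Let $\mu,\nu$ be real measures with finite moments, and let
\begin{equation}
A_{ij}=\iint\frac{z^iz'^j-z'^iz^j}{z'-z}\,\dd\mu(z)\dd\nu(z'),\qquad 0\le i,j<n.
\end{equation}
If $n$ is odd, border $A$ antisymmetrically with the last column $\int z^i\dd\mu$. Then $\Pf A=D_{\lceil n/2\rceil}(\mu)\,D_{\lfloor n/2\rfloor}(\nu)$.
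\end{lemma}

\noindent{\it Proof.} Put $k=\lfloor n/2\rfloor$ and $m=\lceil n/2\rceil$. Expansion of the Pfaffian gives
\[
\Pf A=\frac1{k!}\int\frac{\Delta(z_1,z_1',z_2,z_2',\dots)}{\prod_{a=1}^k(z_a'-z_a)}\prod_{a=1}^m\dd\mu(z_a)\prod_{b=1}^k\dd\nu(z_b').
\]
Average over the permutations of $z_1,\dots,z_m$. The factor $\prod_a(z_a'-z_a)^{-1}$ is then replaced by $1/m!$ times $\det[(z_b'-z_a)^{-1}]$, with an additional column of ones if $n$ is odd. This determinant equals $\pm\Delta(z)\Delta(z')/\prod_{a,b}(z_b'-z_a)$. Its denominator cancels the mixed factors of the Vandermonde determinant, and the integrand becomes $\pm\Delta(z)^2\Delta(z')^2/(k!\,m!)$.

The sign is positive, as is seen by taking $z_1<z_1'<z_2<z_2'<\cdots$ and letting every $z_a'-z_a$ tend to zero. Heine's formula $D_k(\mu)=\frac1{k!}\int\Delta^2\,\dd\mu^{\otimes k}$ completes the proof. \hfill$\square$

\subsection{Brownian Particles}

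Let us place a second absorbing wall at $L$. The transition density of one particle is
\begin{equation}
k_t(x,y)=\frac2L\sum_{p\in(\pi/L)\mathbb N}\ee^{-tp^2/2}\sin px\,\sin py .
\end{equation}
For functions on $(0,L)$ define
\begin{equation}
\Omega(F_1,\dots,F_n)=\int_{0<y_1<\cdots<y_n<L}\det[F_i(y_j)]\,\dd y ,
\end{equation}
with the value $1$ for $n=0$. By de Bruijn's formula \cite{dB}, this is the Pfaffian of
\begin{equation}
\langle F_i,F_j\rangle=\int_0^L\!\!\int_0^L\sgn(y-x)F_i(x)F_j(y)\,\dd x\dd y ,
\end{equation}
bordered by $\int_0^LF_i$ when $n$ is odd.

For an odd polynomial $f$ and a polynomial $u$ we put
\begin{equation}\label{PHI}
\Phi[f](t,y)=\frac{\sqrt{2\pi}}L\sum_{p\in(\pi/L)\mathbb N}f(p)\ee^{-tp^2/2}\sin py,\qquad
F_u=\Phi[p\,u(-p^2)](1,\cdot).
\end{equation}
For $u(z)=z^{i-1}$, the function $F_u$ is $\sqrt{\pi/2}\,\partial_x^{2i-1}k_1(x,\cdot)$ at $x=0$.

By the Karlin--McGregor formula, particles starting from $x_1<\cdots<x_N$ survive between the two walls with probability $\Omega(k_1(x_1,\cdot),\dots,k_1(x_N,\cdot))$. This is odd in each $x_i$ and antisymmetric, as is its counterpart for $L=\infty$. We divide both by $\prod_ix_i\,\Delta(x_1^2,\dots,x_N^2)$ and let $x\to0$. The result is
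\begin{equation}\label{PROB}
\Prob(H_N<L)=Z_N^{-1}\,\Omega(F_1,F_z,\dots,F_{z^{N-1}}),
\end{equation}
where $Z_N>0$ does not depend on $L$. Up to this point we have followed \cite{IK}.

We now separate the modes $p=k\pi/L$ according to the parity of $k$. Define
\begin{equation}
\omega_-=\frac{\sqrt{2\pi}}L\sum_{p\in\frac{2\pi}L(\mathbb Z+\frac12)}\ee^{-p^2/2}\delta_p,\qquad
\omega_+=\frac{\sqrt{2\pi}}L\sum_{p\in\frac{2\pi}L\mathbb Z}\ee^{-p^2/2}\delta_p .
\end{equation}
Let $\mu$ and $\nu$ be the images of $\omega_-$ and $p^2\omega_+$ under the map $z=-p^2$.

The reflection $y\mapsto L-y$ shows that $\langle\sin p\,\cdot,\sin p'\cdot\rangle=0$ for modes of equal parity, and that an even mode has integral zero. For an odd mode $p$ we have $\int_0^L\sgn(y-x)\sin px\,\dd x=-2p^{-1}\cos py$. Hence, if $p$ is an odd mode and $p'$ an even mode,
\begin{equation}
\int_0^L\sin py\,\dd y=\frac2p,\qquad
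\langle\sin p\,\cdot,\sin p'\cdot\rangle=\frac{4p'}{p\,(p^2-p'^2)} .
\end{equation}
Substitution into (\ref{PHI}) gives
\begin{equation}
\int_0^LF_u=\int u\,\dd\mu,\qquad
\langle F_u,F_v\rangle=\iint\frac{u(z)v(z')-u(z')v(z)}{z'-z}\,\dd\mu(z)\dd\nu(z').
\end{equation}
For any real polynomial $w$, Lemma \ref{LPF} applied to $w\mu$ and $w\nu$ therefore yields
\begin{equation}\label{SPLIT}
\Omega_n(w):=\Omega(F_w,F_{wz},\dots,F_{wz^{n-1}})=D_{\lceil n/2\rceil}(w\mu)\,D_{\lfloor n/2\rfloor}(w\nu).
\end{equation}

\begin{theorem}\label{T1}
For all $N\ge1$ and $L>0$,
\begin{equation}\label{FACT}
\Prob(H_N<L)=\Prob\big(H^{\rm ref}_{\lceil N/2\rceil}<L/2\big)\,\Prob\big(H^{\rm exc}_{\lfloor N/2\rfloor}<L/2\big).
\end{equation}
\end{theorem}

\noindent{\it Proof.} It is known \cite{SMCR,FMS,Liechty} that, with constants depending only on $n$,
\begin{align*}
\Prob(H^{\rm ref}_n<h)&\propto h^{-2n^2+n}\sum_{k\in(\mathbb Z+\frac12)^n}\Delta(k_1^2,\dots,k_n^2)^2\,\ee^{-\pi^2|k|^2/2h^2},\\
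\Prob(H^{\rm exc}_n<h)&\propto h^{-2n^2-n}\sum_{k\in\mathbb Z^n}\Delta(k_1^2,\dots,k_n^2)^2\prod_ik_i^2\;\ee^{-\pi^2|k|^2/2h^2}.
\end{align*}
By Heine's formula, at $h=L/2$ these are constant multiples of $D_n(\mu)$ and $D_n(\nu)$. Thus (\ref{PROB}) and (\ref{SPLIT}) with $w=1$ give (\ref{FACT}) up to a constant. The constant is $1$, since both sides tend to $1$ as $L\to\infty$. \hfill$\square$

\subsection{Lattice Walkers}

The factorization is already present before the scaling limit. Fix an integer $\ell\ge N$, and let $S_N(K)$ be the number of $K$-step configurations of the lattice model in which no walker reaches $2\ell$. Let $b_j$ be the number of $2j$-step walks from $0$ to $0$ inside $(-\ell,\ell)$. Let $c_j$ be the number of $2j$-step walks from $1$ to $1$ inside $(0,\ell)$. Put
\[
{\cal B}_n(r)=\det[b_{r+i+j}]_{0\le i,j<n},\qquad {\cal C}_n(r)=\det[c_{r+i+j}]_{0\le i,j<n}.
\]

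\begin{theorem}\label{T2}
For $r\ge1$ and $1\le N\le\ell$,
\begin{align*}
S_{2n}(2r-1)&=2^{-n}{\cal B}_n(r)\,{\cal C}_n(r), & S_{2n+1}(2r-1)&=2^{-n-1}{\cal B}_{n+1}(r)\,{\cal C}_n(r),\\
S_{2n}(2r)&=2^{-n}{\cal B}_n(r+1)\,{\cal C}_n(r), & S_{2n+1}(2r)&=2^{-n}{\cal B}_{n+1}(r)\,{\cal C}_n(r+1).
\end{align*}
\end{theorem}

For example, $\ell=4$ gives $S_2(5)=b_3c_3/2=20\cdot4/2=40$. The formulas resemble Ciucu's factorization for symmetric regions \cite{Ciucu}, although our starting points are not symmetric in the strip.

\medskip\noindent{\it Proof.} Put $\theta_k=k\pi/2\ell$ and $z_k=4\cos^2\theta_k$. For $K\ge1$, $x$ odd and $y\equiv K+1\pmod 2$, the modes $k$ and $2\ell-k$ contribute equally, and the mode $\ell$ does not contribute. The number of $K$-step walks from $x$ to $y$ in $(0,2\ell)$ is therefore
\[
\frac2\ell\sum_{k=1}^{\ell-1}(2\cos\theta_k)^K\sin\theta_kx\,\sin\theta_ky .
\]
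By the Lindstr\"om--Gessel--Viennot theorem, $S_N(K)$ is the discrete version of $\Omega$ evaluated on these functions of $y$, with $x=1,3,\dots,2N-1$. The ratio $\sin(2i-1)\theta/\sin\theta$ is a monic polynomial of degree $i-1$ in $z=4\cos^2\theta$. Row operations thus replace $\sin(2i-1)\theta$ by $z^{i-1}\sin\theta$.

With sums over $1\le k<\ell$, define
\[
\mu_r=\frac2\ell\sum_{k\ {\rm odd}}z_k^r\,\delta_{z_k},\qquad
\nu_r=\frac2\ell\sum_{k\ {\rm even}}z_k^r\sin^2\theta_k\,\delta_{z_k}.
\]
The eigenfunction expansions of $b_j$ and $c_j$ show that, for $r\ge1$, the $i$-th moments of these measures are $b_{r+i}$ and $c_{r+i}/2$.

As before, reflection leaves only the sums of odd modes and the pairings of an odd mode $\theta$ with an even mode $\theta'$. For both parities of $K$, summation over the admissible sites gives $\sum_x\sgn(y-x)\sin\theta x=-\cot\theta\cos\theta y$.

{\it The case $K=2r-1$.} The end points are even, and
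\[
\sum_y\sin\theta y=\cot\theta,\qquad
\langle\sin\theta\,\cdot,\sin\theta'\cdot\rangle=\frac{4\cos\theta\cos\theta'\sin\theta'}{(z'-z)\sin\theta}.
\]
We obtain the matrix of Lemma \ref{LPF} for $(\mu_r,\nu_r)$, with the border multiplied by $1/2$. This gives the first two formulas.

{\it The case $K=2r$.} The end points are odd, and
\[
\sum_y\sin\theta y=\frac1{\sin\theta},\qquad
\langle\sin\theta\,\cdot,\sin\theta'\cdot\rangle=\frac{z\sin\theta'}{(z'-z)\sin\theta}.
\]
For even $N$ we obtain the matrix of Lemma \ref{LPF} for $(\mu_{r+1},\nu_r)$. For odd $N$ the border consists of the moments of $\mu_r$, and we write $z/(z'-z)=z'/(z'-z)-1$. The contribution of $-1$ is removed by adding multiples of the border to the other rows and columns. What remains is the matrix for $(\mu_r,\nu_{r+1})$. \hfill$\square$

\section{Joint Density in terms of Discrete Gaussian Polynomials}

We return to Brownian particles. Let ${\rm He}_j$ be the monic Hermite polynomials for the weight $\ee^{-p^2/2}$, and put
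\begin{equation}
e_j(p)=(-1)^{\lfloor j/2\rfloor}\,{\rm He}_j(p)/\sqrt{j!}.
\end{equation}
Let $\pi_j$ be the orthogonal polynomial of degree $j$, with the same leading coefficient as $e_j$, for the measure $\omega_-$ if $j$ is even and for $\omega_+$ if $j$ is odd. Denote its squared norm by $h_j$, and set
\begin{equation}
{\cal K}_-(p,p')=\sum_{\substack{j<N\\ j\ {\rm even}}}\frac{\pi_j(p)\pi_j(p')}{h_j},\qquad
{\cal K}_+(p,p')=\sum_{\substack{j<N\\ j\ {\rm odd}}}\frac{\pi_j(p)\pi_j(p')}{h_j}.
\end{equation}
Discrete Gaussian polynomials were used for pinned ends in \cite{Liechty,Schehr}.

Fix $0<t<1$, and write $g_\delta(y)=(2\pi\delta)^{-1/2}\ee^{-y^2/2\delta}$. We put $q(y)=-\frac12\partial_xk_{1-t}(x,y)|_{x=L}$, which is nonnegative. By the method of images,
\begin{equation}\label{Q}
Q(y):=\int_0^yq=\sum_{m\in\mathbb Z}\big[g_{1-t}(y+(2m+1)L)-g_{1-t}((2m+1)L)\big].
\end{equation}
Finally we define two linear functionals on odd polynomials,
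\begin{equation}
{\sf a}[f]=-\partial_y\Phi[f](t,L),\qquad {\sf b}[f]=\int_0^LQ(y)\,\Phi[f](1,y)\,\dd y .
\end{equation}
In ${\sf a}\otimes{\sf b}$, the first acts on the variable $p$ and the second on $p'$.

\begin{theorem}\label{T3}
For all $N\ge1$, the pair $(H_N,t_N)$ has a density $\rho_N(L,t)$ given by
\begin{equation}\label{RHO}
\frac{\rho_N(L,t)}{\Prob(H_N<L)}=\frac{\sqrt N\,Q(L)}{h_{N-1}}\,{\sf a}[\pi_N\pi_{N-1}]
+2\,({\sf a}\otimes{\sf b})\big[(p^2-p'^2)\,{\cal K}_-{\cal K}_+\big].
\end{equation}
\end{theorem}

\noindent{\it Proof.} Consider one particle started at $x\in(0,L)$ and killed at $0$. The joint density of its maximum $L$, the time $t$ of the maximum and its end point $y$ is twice the product of two first passage densities \cite{CFS}. Explicitly, it is $a(x)q(y)$ with $a(x)=-\partial_yk_t(x,y)|_{y=L}$.

Among $N$ independent particles, one attains the overall maximum $L$ and the others stay below it. The Karlin--McGregor exchange of two paths at their first meeting changes neither the overall maximum nor its time. For vicious walkers started at $x_1,\dots,x_N$, the unnormalized joint density is therefore
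\[
\frac{\dd}{\dd\epsilon}\,\Omega\big(k_1(x_1,\cdot)+\epsilon a(x_1)q,\ \dots,\ k_1(x_N,\cdot)+\epsilon a(x_N)q\big)\Big|_{\epsilon=0}.
\]
We let $x\to0$ as in (\ref{PROB}). The convergence is locally uniform in $(L,t)$. Moreover the maximum and its time converge in law, because $t_N$ is unique. Hence
\begin{equation}\label{RHO1}
Z_N\rho_N=\sum_{i=1}^N(-1)^{N-i}\,{\sf a}[p(-p^2)^{i-1}]\;\Omega(F_1,\dots,\widehat{F_{z^{i-1}}},\dots,F_{z^{N-1}},q),
\end{equation}
where the hat denotes omission.

Two elementary identities reduce this to (\ref{SPLIT}). The first is
\begin{equation}\label{ID1}
\begin{split}
\Omega(G_1,\dots,G_n,q)={}&Q(L)\,\Omega(G_1,\dots,G_n)\\
&-2\sum_{i=1}^n(-1)^{n-i}\Big(\int_0^LQG_i\Big)\,\Omega(G_1,\dots,\widehat{G_i},\dots,G_n).
\end{split}
\end{equation}
Indeed, expansion along the row $q$ writes the left side as the integral, over $y_1<\cdots<y_n$, of $\det[G_i(y_j)]$ multiplied by
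\[
\int_0^Lq(y)\prod_{j=1}^n\sgn(y-y_j)\,\dd y=Q(L)-2\sum_{j=1}^n(-1)^{n-j}Q(y_j).
\]
In the term containing $Q(y_j)$ we expand along column $j$. The sum over $j$ then lets that variable range over all of $(0,L)$, and (\ref{ID1}) follows.

The second identity holds for any alternating $(n-1)$-linear form $\Lambda$ on polynomials in $z$:
\begin{equation}\label{ID2}
\begin{split}
&\sum_{i=1}^n(-1)^{n-i}w(\zeta)\zeta^{i-1}\Lambda(w,\dots,\widehat{wz^{i-1}},\dots,wz^{n-1})\\
&\qquad=w(\zeta)\,\Lambda\big((\zeta-z)w,\ (\zeta-z)wz,\ \dots,\ (\zeta-z)wz^{n-2}\big).
\end{split}
\end{equation}
To see this, note that the left side is alternating in $w,wz,\dots,wz^{n-1}$. We may therefore replace $wz^i$ by $(z-\zeta)wz^{i-1}$ for $i\ge1$, after which only $w$ is nonzero at $\zeta$.

Put $\zeta=-p^2$ and $\zeta'=-p'^2$. In (\ref{RHO1}) we use (\ref{ID2}) with $w=1$, then (\ref{ID1}), and then (\ref{ID2}) at the point $\zeta'$ with $w=\zeta-z$. This gives
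\begin{equation}\label{RHO2}
\begin{split}
Z_N\rho_N={}&Q(L)\,{\sf a}\big[p\,\Omega_{N-1}(\zeta-z)\big]\\
&+2({\sf a}\otimes{\sf b})\big[pp'(p^2-p'^2)\,\Omega_{N-2}((\zeta-z)(\zeta'-z))\big],
\end{split}
\end{equation}
the last term being absent for $N=1$.

Both $\Omega$'s factorize by (\ref{SPLIT}). If $P_k$ are the monic orthogonal polynomials of $\mu$, the formulas of Heine and Christoffel \cite{Szego} read
\begin{align*}
D_k((\zeta-z)\mu)&=D_k(\mu)P_k(\zeta),\\
D_{k-1}((\zeta-z)(\zeta'-z)\mu)&=D_k(\mu)\sum_{j<k}\frac{P_j(\zeta)P_j(\zeta')}{\|P_j\|^2},
\end{align*}
and $D_{k+1}(\mu)=D_k(\mu)\|P_k\|^2$. The same formulas hold for $\nu$. We have $P_k(-p^2)=\sqrt{(2k)!}\,\pi_{2k}(p)$ for $\mu$, and $pP_k(-p^2)=\sqrt{(2k+1)!}\,\pi_{2k+1}(p)$ for $\nu$. For either parity of $N$ it follows that
\[
\frac{p\,\Omega_{N-1}(\zeta-z)}{\Omega_N(1)}=\frac{\sqrt N\,\pi_N\pi_{N-1}}{h_{N-1}},\qquad
\frac{pp'\,\Omega_{N-2}((\zeta-z)(\zeta'-z))}{\Omega_N(1)}={\cal K}_-{\cal K}_+ .
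\]
Since $\Omega_N(1)=Z_N\Prob(H_N<L)$, this proves (\ref{RHO}). \hfill$\square$

\section{Asymptotic Distribution}

\subsection{The Limiting Density}

We introduce the scaled variables $s$ and $\tau$ by
\begin{equation}\label{SCALE}
L=2\sqrt N+\kappa s,\qquad t=1-\frac\tau\lambda,\qquad \lambda=(2N)^{1/3},\qquad \kappa=(2\lambda)^{-1/2}.
\end{equation}
For a function $f$, let $\Gamma[f]$ be the operator on $L^2(0,\infty)$ with kernel $f(x+x'+s)$. Put $B=\Gamma[\Ai]$ and $R=(1-B)^{-1}$. Recall that $\det(1-B)=F_1(s)>0$ \cite{FS}. We further define
\begin{align}
\Ai_\tau(u)&=\ee^{-2\tau^3/3-\tau u}\Ai(u+\tau^2),\\
\beta_\tau(u)&=\int_0^\infty g_{2\tau}(r)\,[\Ai(u-r)-\Ai(u+r)]\,\dd r .
\end{align}
The symbol $[S]_0$ denotes the value at $(0,0)$ of the continuous kernel of $S$. In particular, for $v=R\Ai(s+\cdot)$ and a symmetric kernel $S$,
\begin{equation}\label{ZERO}
[RSR]_0=S(0,0)+2(v,S(\cdot,0))+(v,Sv).
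\end{equation}

\begin{theorem}\label{T4}
As $N\to\infty$, the law of
\[
\Big(2^{2/3}N^{1/6}(H_N-2\sqrt N),\ (2N)^{1/3}(1-t_N)\Big)
\]
converges in total variation to the probability law on $\mathbb R\times(0,\infty)$ with density
\begin{equation}\label{LIMIT}
\begin{split}
{\cal P}(s,\tau)=F_1(s)^2\Big\{&-\frac{[R\,\Gamma[\Ai_\tau']R]_0}{\sqrt{\pi\tau}}
+2\tr\big(R\,\Gamma[\Ai_\tau''']R\,\Gamma[\beta_\tau]\big)\\
&-2\tr\big(R\,\Gamma[\Ai_\tau']R\,\Gamma[\beta_\tau'']\big)\Big\}.
\end{split}
\end{equation}
The first coordinate of the limit has distribution function $F_1(s)^2$.
\end{theorem}

The last statement also follows from Theorem \ref{T1} and \cite{Liechty}, but we shall not use that route. As in \cite{NR}, we work in the Hermite basis. The proof occupies the next three subsections.

\subsection{Hermite Estimates}

For $0\le j,k\le N$ put $x_j=(N-j)/\lambda$ and
\begin{align}
M_{jk}(t,y)&=\frac{i^{j+k}}{\sqrt{2\pi\,j!\,k!}}\int_{\mathbb R}{\rm He}_j(p){\rm He}_k(p)\,\ee^{-ipy-tp^2/2}\dd p,\\
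m_{jk}(\tau,s)&=\lambda M_{jk}(1-\tau/\lambda,\ 2\sqrt N+\kappa s).
\end{align}
We write $s_\pm=\max(\pm s,0)$.

\begin{lemma}\label{LAIRY}
Fix $\tau\ge0$ and an integer $n\ge0$. There is a constant $C$ such that, for all large $N$, all $j,k\le N$ and all real $s$,
\begin{equation}\label{BOUND}
|\partial_s^nm_{jk}(\tau,s)|\le C\exp(-x_j-x_k-s_++Cs_-).
\end{equation}
If $x_j\to x$ and $x_k\to x'$ as $N\to\infty$, then $\partial_s^nm_{jk}(\tau,s)\to\Ai^{(n)}_\tau(s+x+x')$.
\end{lemma}

\noindent{\it Proof.} Let $\psi_j(X)=(2\pi)^{-1/4}\ee^{-X^2/4}{\rm He}_j(X)/\sqrt{j!}$ and $\delta=1-t$. Then
\begin{equation}\label{CONV}
M_{jk}(t,y)=\ee^{(j+k+1)\artanh\delta}\int_{\mathbb R}\ee^{-\delta(X^2+X'^2)/4}\psi_j(X)\psi_k(X')\,\dd X,
\end{equation}
where $X+X'=2y/\sqrt{1-\delta^2}$. Indeed, after multiplication by $u^jv^k/\sqrt{j!k!}$ and summation, both sides give $t^{-1/2}\exp\{-(y-u-v)^2/2t+(u^2+v^2)/2\}$.

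Put $\zeta_j=2^{1/3}x_j$ and $\tilde\psi_j(\xi)=N^{1/12}\psi_j(2\sqrt N+\xi N^{-1/6})$. We use two classical facts. The Plancherel--Rotach formula \cite{Szego} gives $\tilde\psi_j(\xi)\to\Ai(\xi+\zeta)$ when $\zeta_j\to\zeta$. The uniform estimates in \cite{AW} give, for all $j$ and all real $X$,
\[
|\psi_j(X)|\le C(j+1)^{-1/12}\exp\big\{-c\,(j+1)^{1/4}(X-2\sqrt j)_+^{3/2}\big\}.
\]
In our variables, $X-2\sqrt j\ge N^{-1/6}(\xi+\zeta_j)$. For $j\ge N/2$ we get $|\tilde\psi_j(\xi)|\le C\exp\{-c(\xi+\zeta_j)_+^{3/2}\}$. For $j<N/2$ we get $CN^{1/12}\exp\{-cN^{-1/4}(\xi+\zeta_j)_+^{3/2}\}$, and here $\zeta_j\ge N^{2/3}/2$. In both cases $|\tilde\psi_j(\xi)|\le C(1+\zeta_j)$ for all $\xi$, and
\[
|\tilde\psi_j(\xi)|\le C\exp\{-c(\zeta_j+\xi_+)^{9/8}\}\qquad\text{for }\xi\ge-\zeta_j/2 .
\]
Consequently, for every $A\ge1$,
\begin{equation}\label{PSIB}
|\tilde\psi_j(\xi)|\le C_A\exp(-A\zeta_j-A\xi_++4A\xi_-).
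\end{equation}

Now take $\delta=\tau/\lambda$ and $y=2\sqrt N+\kappa s$. Write $X+X'=4\sqrt N+\sigma N^{-1/6}$, so that
\[
\sigma=2^{1/3}s/\sqrt{1-\delta^2}+2^{1/3}\tau^2+o(1).
\]
Formula (\ref{CONV}) becomes
\[
m_{jk}=2^{1/3}\int\ee^{E(\xi)}\,\tilde\psi_j(\xi)\tilde\psi_k(\sigma-\xi)\,\dd\xi,
\]
where
\begin{align*}
E(\xi)={}&\artanh\delta+(j+k)(\artanh\delta-\delta)-2^{-1/3}\tau(\sigma+\zeta_j+\zeta_k)\\
&-\tfrac14\delta N^{-1/3}\big(\xi^2+(\sigma-\xi)^2\big)\ \le\ C+C\sigma_- .
\end{align*}
On $\xi\ge\sigma/2$ use (\ref{PSIB}) with $A=10$ for $\tilde\psi_j$ and with $A=2$ for $\tilde\psi_k$. Their product is at most $C\exp(-2\zeta_j-2\zeta_k-2\xi_++28\sigma_-)$. The region $\xi\le\sigma/2$ is symmetric. Integration gives (\ref{BOUND}) for $n=0$.

If $u=s+x+x'$, then $\sigma+\zeta_j+\zeta_k\to2^{1/3}(u+\tau^2)$ and $E\to-2\tau^3/3-\tau u$. The limit for $n=0$ follows by dominated convergence from
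\[
\int\Ai(\xi)\Ai(c-\xi)\,\dd\xi=2^{-1/3}\Ai(2^{-1/3}c).
\]

Finally, $M_{jk}$ solves the heat equation, so that $m_{jk}(\tau,\cdot)=g_2*m_{jk}(\tau+1,\cdot)$. Likewise $\Ai_\tau=g_2*\Ai_{\tau+1}$. Putting the derivatives on $g_2$ proves both statements for $n\ge1$. \hfill$\square$

\subsection{Pointwise Limit}

Fix $s\in\mathbb R$ and $\tau>0$. Let $G^-$ be the Gram matrix in $L^2(\omega_-)$ of the $e_j$ with even $j<N$. Let $G^+$ be the Gram matrix in $L^2(\omega_+)$ of those with odd $j<N$. Poisson summation gives
\begin{gather}
G^-_{jk}=\delta_{jk}+2\sum_{m\ge1}(-1)^mM_{jk}(1,mL),\qquad
G^+_{jk}=\delta_{jk}-2\sum_{m\ge1}M_{jk}(1,mL),\label{GRAM}\\
\Phi[e_je_k](t,y)=\sum_{m\in\mathbb Z}M_{jk}(t,y+2mL)\qquad(j+k\ {\rm odd}).\label{IMAGES}
\end{gather}
In (\ref{IMAGES}) the function $M_{jk}$ is odd in $y$, and multiplication of $e_je_k$ by $p^2$ acts as $-\partial_y^2$. By (\ref{BOUND}), the terms whose spatial argument has modulus at least $2L$ sum to $O(\exp\{-cN^{2/3}-x_j-x_k\})$. The same holds for their derivatives, so all such terms are negligible below.

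In each parity class, assign to the indices $j<N$, in decreasing order, consecutive intervals of length $2/\lambda$ starting at $0$. A matrix $(2/\lambda)A_{jk}$ then becomes the operator on $L^2(0,\infty)$ whose kernel is the step function $A_{jk}$. By (\ref{GRAM}) and Lemma \ref{LAIRY}, both $1-G^-$ and $1-G^+$ converge to $B$ in Hilbert--Schmidt norm, and their traces converge to $\tr B$. Hence $\det G^\pm\to F_1(s)$, and $(G^\pm)^{-1}\to R$ in operator norm.

For fixed $N$, the determinants $\det G^\pm$ are constant multiples of the Hankel determinants in (\ref{SPLIT}), and they tend to $1$ as $L\to\infty$. Thus, under the scaling (\ref{SCALE}),
\begin{equation}\label{F1SQ}
\Prob(H_N<L)=\det G^-\det G^+\longrightarrow F_1(s)^2 .
\end{equation}

Next we consider the functionals, for $j+k$ odd. By (\ref{Q}), $\kappa Q(L-\kappa r)$ tends to $g_{2\tau}(r)$, and it lies between $0$ and $Cg_{2\tau}(r)$ for $0\le r\le L/\kappa$. By (\ref{IMAGES}), up to negligible terms,
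\[
{\sf a}[e_je_k]=-\frac2{\lambda\kappa}\,\partial_sm_{jk}(\tau,s),\qquad
\Phi[e_je_k](1,L-\kappa r)=\frac{m_{jk}(0,s-r)-m_{jk}(0,s+r)}\lambda .
\]
Lemma \ref{LAIRY} and dominated convergence now give the following Hilbert--Schmidt limits of matrices indexed by even $j<N$ and odd $k<N$:
\begin{equation}\label{ABLIM}
\begin{aligned}
\kappa\,{\sf a}[e_je_k]&\to-\Gamma[\Ai_\tau'], &\qquad \kappa^3{\sf a}[p^2e_je_k]&\to\Gamma[\Ai_\tau'''],\\
2\,{\sf b}[e_je_k]&\to\Gamma[\beta_\tau], & 2\kappa^2{\sf b}[p^2e_je_k]&\to-\Gamma[\beta_\tau''].
\end{aligned}
\end{equation}
Since ${\cal K}_\pm(p,p')=\sum e_j(p)(G^\pm)^{-1}_{jj'}e_{j'}(p')$, the last term of (\ref{RHO}) is a difference of two traces. Each is the trace of a product of $(G^-)^{-1}$, an ${\sf a}$-matrix, $(G^+)^{-1}$ and a transposed ${\sf b}$-matrix. After multiplication by $\kappa^3$, this term therefore converges to
\begin{equation}\label{TERM2}
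\tr\big(R\,\Gamma[\Ai_\tau''']R\,\Gamma[\beta_\tau]\big)-\tr\big(R\,\Gamma[\Ai_\tau']R\,\Gamma[\beta_\tau'']\big).
\end{equation}

For the first term of (\ref{RHO}), let $j$ be $N$ or $N-1$. Write $\pi_j=e_j+(2/\lambda)\sum_iv_ie_i$, the sum being over $i<j$ of the same parity. By (\ref{GRAM}), the orthogonality conditions read $Gv=(m_{ij}(0,s))_i$ up to negligible terms, where $G$ is the Gram matrix of these $e_i$. As above, $G^{-1}\to R$. Hence the step function $v_i$ converges in $L^2$ to $R\Ai(s+\cdot)$, and $h_{N-1}=1+O(1/\lambda)$. Expanding the product $\pi_N\pi_{N-1}$ and using (\ref{ZERO}), we obtain
\[
\frac{\lambda\kappa}2\,{\sf a}[\pi_N\pi_{N-1}]\to-[R\,\Gamma[\Ai_\tau']R]_0 .
\]
Now $\sqrt N=1/(4\kappa^3)$, $\lambda=1/(2\kappa^2)$ and $\kappa Q(L)\to(4\pi\tau)^{-1/2}$. So $\kappa^3$ times the first term of (\ref{RHO}) tends to $-(4\pi\tau)^{-1/2}[R\,\Gamma[\Ai_\tau']R]_0$.

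The Jacobian of (\ref{SCALE}) is $\kappa/\lambda=2\kappa^3$. Together with (\ref{F1SQ}) and (\ref{TERM2}), this shows that the rescaled densities converge pointwise to ${\cal P}$. In particular ${\cal P}\ge0$.

\subsection{Normalization}

It remains to show that no mass is lost. On the contour $k=1+\varrho\,\ee^{\pm i\pi/5}$, $\varrho\ge0$, oriented upwards, we have ${\rm Re}\,k\ge1$, ${\rm Re}\,k^2\ge1$ and
\[
\Ai_\tau(u)=\frac1{2\pi i}\int\ee^{k^3/3-\tau k^2-uk}\,\dd k .
\]
Since $\int_0^\infty\ee^{-\tau k^2}g_{2\tau}(r)\,\dd\tau=\ee^{-kr}/2k$ for $r\ge0$, it follows that
\begin{equation}\label{LAP}
\int_0^\infty g_{2\tau}(r)\Ai_\tau^{(n+1)}(u)\,\dd\tau=-\tfrac12\Ai^{(n)}(u+r).
\end{equation}
The contour integral also gives $|\Ai^{(n)}_\tau(u)|\le C\ee^{-\tau-u}$ for $u\ge s$. Together with $|\Ai^{(n)}(u)|\le C\ee^{-u/2}$ on $\mathbb R$, this justifies the exchanges of integrals below.

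By (\ref{LAP}) with $r=0$, the first term in the braces of (\ref{LIMIT}) integrates to $[RBR]_0$. For the other two put $W(r)=\Ai(u'-r)-\Ai(u'+r)$. Then $\partial_{u'}^2W=W''$, $W(0)=0$ and $W'(0)=-2\Ai'(u')$. Hence
\begin{align*}
&\int_0^\infty\big[\Ai_\tau'''(u)\beta_\tau(u')-\Ai_\tau'(u)\beta_\tau''(u')\big]\dd\tau\\
&\qquad=-\frac12\int_0^\infty\big[\Ai''(u+r)W(r)-\Ai(u+r)W''(r)\big]\dd r=\Ai(u)\Ai'(u').
\end{align*}
The two traces in (\ref{LIMIT}) thus integrate to $2\tr(RBRB')$, where $B'=\partial_sB=\Gamma[\Ai']$.

Let $S$ be a bounded symmetric operator. Integrating the $x$-derivative of $(BSB)(x,x)$ over $(0,\infty)$ gives $[BSB]_0=-2\tr(SBB')$. Similarly $[B]_0=-2\tr B'$. We use these with $S=R^2$ and $S=R$, and find
\[
2\tr(RBRB')=-[RB^2R]_0,\qquad [RB]_0=-2\tr(RB')=2(\log F_1)'(s).
\]
Because $RBR-RB^2R=RB$, we arrive at
\begin{equation}
\int_0^\infty{\cal P}(s,\tau)\,\dd\tau=F_1(s)^2\,[RB]_0=\frac{\dd}{\dd s}F_1(s)^2 .
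\end{equation}
So ${\cal P}$ is a probability density with the stated marginal. By Scheff\'e's lemma, pointwise convergence implies convergence in total variation. Theorem \ref{T4} is proved. \hfill$\square$

\medskip
The behavior near the free end can be read from (\ref{LIMIT}). As $\tau\to0$, the operators $\Gamma[\beta_\tau]$ and $\Gamma[\beta_\tau'']$ tend to zero in Hilbert--Schmidt norm, and $RB'R=\partial_s(RB)$. For every fixed $s$ we therefore have
\begin{equation}
\lim_{\tau\to0}\sqrt{\pi\tau}\,{\cal P}(s,\tau)=-2F_1(s)^2\,(\log F_1)''(s).
\end{equation}

\section{Conclusion}

Kennedy's identity extends to any number of vicious walkers with a wall and free ends. The free ends pair the odd modes of a strip with its even modes through a Cauchy determinant. This determinant cancels the interaction between the two families in the Vandermonde determinant produced by the start at the wall. Two independent pinned systems are left, in a strip of half the width. The cancellation also takes place on the lattice for even widths. It survives multiplication of the weights by a polynomial, and this gave the joint law of the maximum and its time, both for finite $N$ and in the limit.

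Two questions remain. Our proof of (\ref{MAIN}) is algebraic, and we know no transformation of paths which explains it. Further, the law of \cite{MQR} describes the energy and the end point of a directed polymer in full space. We expect (\ref{LIMIT}) to play the same role in a half space at the critical strength of the wall, a setting studied in \cite{BLD,DZ}. That identification is not proved here.

\end{document}
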